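# How Many Plays Are Lost in Learning from Imperfect Game-Masters

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Ott, Sharma and Stephan showed that watching perfect masters helps a machine learn to win process-control games. They asked how the quality of *imperfect* masters is related to the number of plays that an on-line learner loses. We answer this question in terms of the delay $D$ between a fatal move and the resulting loss.

For every standard of quality that says which masters know the best move, the optimal number of lost plays is either unbounded or grows exactly like $D^k$ for an integer $k$. We determine $k$ exactly when an unknown fraction $\alpha$ of the masters is competent and, in each situation, all but a fraction $\eta<1/2$ of these know the best move. For $\eta>0$ and $\alpha\to0$ it is asymptotic to $\ln(1/\alpha)\big/\big((1-2\eta)\ln\frac{1-\eta}{\eta}\big)$. The bounds depend neither on the game nor on the number of masters.

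The integer hierarchy breaks down if competent masters merely avoid fatal moves, each in its own style. For small $\alpha$ and much smaller $\eta$, the exponent is then $\ln(1/\alpha)/\ln(1/\eta)$ up to a logarithmic factor. Finally, for flawless masters hidden among bad ones and unbounded delay, we give the exact number of lost plays.

## 1 Introduction

An apprentice pilot with many instructors faces two difficulties. Some instructors are poor, and even the good ones occasionally give bad advice. Moreover, an aircraft may be beyond saving long before it crashes, so a crash does not reveal which advice was bad.

Case, Ott, Sharma and Stephan [6] studied learning from experts in the closed games of [12]. They proved that a machine which watches masters can find winning strategies that it cannot synthesize from a program for the game. All their masters play perfectly. In their closing section they propose three kinds of imperfection:

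- a master plays a finite variant of a winning strategy;
- in each situation one of $m$ masters knows the best move;
- in each situation a majority knows it.

They ask how imperfect masters should be modelled, and whether their quality is connected with the number of plays an on-line learner loses.

Our first result does not depend on choosing among such models. It applies to every *standard* of quality, a notion that includes all three proposals. Either no bound on the lost plays exists, or the optimal bound grows exactly like an integer power of the delay (Theorem 3.3). The optimal learner needs no description of the game, and a program for the game does not lower the exponent.

We then compute this exponent when the competent masters form an unknown subgroup and are themselves fallible (Theorem 3.5). The continuous scale of quality falls into discrete levels. The thresholds between them are the largest probabilities with which a calibrated forecaster can be repeatedly surprised. This is reminiscent of Pitt's discrete hierarchy for probabilistic inference [19].

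It is noted in [6] that data from several pilots confused a learning program. Section 4 exhibits a cost of this kind. If competent masters may prefer different safe moves, then a quality which used to guarantee boundedly many losses can force polynomially many. The exponent need not be an integer (Theorem 4.5).

The closest earlier model is the delayed, ambiguous reinforcement of Auer and Long [3]. For a known class of functions, they showed that delay $D$ multiplies the mistake bound by at most about $2^D$. Feng, Geneson, Lee and Slettnes [9] showed that this factor is needed when the class may grow with $D$. Crowds with a reliable minority were studied by Meister and Valiant [17], who recover most answers from a few verified ones. Here no single move is ever verified, and one wrong move can lose the play. Recent work on demonstrations with several correct answers [11, 20] and on noisy experts [22] starts from a known class of rewards or policies. We assume no such class. Borrowed proof ideas are credited where they are used.

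### 1.1 The Games

Fix $q\ge2$ and let $A=\{0,\dots,q-1\}$. A *controller* and a *disturbance* move alternately. The controller begins and chooses from $A$, and the disturbance replies with natural numbers. A *position* is a finite sequence of such pairs of moves, and a *strategy* maps positions to $A$.

A *closed computable game* is a computable set of positions, called *failures*, which is closed under extension. A position is *winning* if the controller can avoid failure from it forever. We assume that the empty position is winning.

A move at a winning position is a *blunder* if some reply leads to a position that is not winning. A position is *sound* if it is reached without a blunder. Sound positions are winning, so every lost play has a first blunder.

An on-line learner takes the role of the controller in a *session* of plays. When it reaches a failure, it is told so and a new play begins. The disturbance may also break off a play, at no cost to the learner. The session has *delay at most $D$* if, in every lost play, the first blunder is among the learner's last $D$ moves. This holds if the game is decided within $D$ moves. It also holds in games of infinite duration if the disturbance punishes blunders within $D$ moves.

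### 1.2 The Price of Imperfect Masters

Suppose the controller must produce a secret binary word of length $D$ with exactly $k$ ones, and learns only at the end whether it succeeded. Take a population of masters whose words are distributed like $D$ independent tosses of a coin that shows 1 with probability $\eta$.

Consider the masters who play 1 at all $k$ correct places. They form a fraction $\eta^k$ of the population, and at every step at most a fraction $\eta$ of them is wrong. So the population contains a competent group. But the same population does so for every secret word. It therefore carries no information, and the learner can be made to lose $\binom Dk-1$ plays.

We will see that no game and no population can be much worse than this, even against an adaptive disturbance. For example, let $\eta=1/10$. If $12.5\%$ of the masters are competent, the number of lost plays is bounded independently of $D$. With $12\%$ it is $\Theta(D)$, and with $1\%$ it is $\Theta(D^2)$.

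## 2 Learning from a Crowd

We write $[m]=\{1,\dots,m\}$. A *crowd* is a tuple $f_1,\dots,f_m$ of computable strategies, which we call *masters* whether or not they win. The set of masters who vote for the move $a$ at the position $x$ is
$$V(x,a)=\{i\in[m]: f_i(x)=a\}.$$
The parameters $\alpha\in(0,1]$ and $\eta\in[0,1)$ are always rational. Asymptotic notation refers to $D\to\infty$ unless stated otherwise.

**Definition 2.1** A *learner* is a Turing machine that receives $D$, $m$ and a program for the game. It may ask for any value $f_i(x)$, and on every input it produces each of its moves in finite time.

Let $\mathcal Q$ be an assumption about the game and the crowd. Then $L_{\mathcal Q}(D)$ is the least $\ell$ such that some learner loses at most $\ell$ plays in every session of delay at most $D$ in which $\mathcal Q$ holds. If there is no such $\ell$, then $L_{\mathcal Q}(D)=\infty$.

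The learners constructed below ignore the program. They consult the masters only at positions that actually occur.

For lower bounds we use *trap games*. Such a game is given by a computation that, in the course of time, declares finitely many nonempty words over $A$ to be *traps*. The reply 0 means "continue". The first reply $d>0$ is a *challenge*. At a challenge the controller fails if its sequence of moves was declared a trap within $d$ steps of the computation. Otherwise it is safe forever. This is a closed computable game.

Before a challenge, we identify positions with words over $A$. We specify masters only on some words. Everywhere else they all play 0.

Traps may be chosen by a computable adversary that watches the learner. Indeed, by the Recursion Theorem, the computation can simulate the session between the adversary and the learner, where the learner receives a program for the very game being defined. In this session the disturbance challenges exactly when the learner's current word has been declared a trap, and it names the current step number. Later declarations do not change the outcome of earlier plays.

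For a nonempty $W\subseteq A^D$, a *word game for $W$* is a trap game whose set of traps is $A^D\setminus W$.

**Lemma 2.2** *Fix a crowd and a nonempty family $\mathcal W$ of nonempty subsets of $A^D$. Suppose that $\mathcal Q$ holds for this crowd in all word games for members of $\mathcal W$.*

(a) *If any $\ell$ words lie outside some common $W\in\mathcal W$, then $L_{\mathcal Q}(D)\ge\ell$.*

(b) *If, under some distribution on $\mathcal W$, each word lies in $W$ with probability at most $p$, then $L_{\mathcal Q}(D)+1\ge1/p$. Moreover, every randomized learner that does not receive the program loses at least $(1/p-1)/2$ plays in expectation in one of these games.*

**Proof.** (a) The adversary declares as traps the words of length $D$ produced in the first $\ell$ plays. It then chooses a $W\in\mathcal W$ that contains none of them, and declares the rest of $A^D\setminus W$.

(b) By the union bound, (a) applies to every $\ell<1/p$. For the second claim, draw $W$ in advance and challenge with a fixed large number. The words that the learner would produce if it kept losing do not depend on $W$. So it loses its first $\ell$ plays with probability at least $1-\ell p$. Finally, $\sum_{\ell\ge1}\max(0,1-\ell p)\ge(1/p-1)/2$. □

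## 3 The Hierarchy for Masters Who Know the Best Move

The proposals in [6] all describe the quality of a crowd through the sets of masters who know the best move in the various situations. We allow any description of this kind in which the order of the situations is irrelevant and additional knowledge does no harm.

**Definition 3.1** A *list over $[m]$* is a finite sequence of subsets of $[m]$, where $m$ is regarded as part of the list. A *standard* is a nonempty decidable set $\mathcal P$ of lists that is closed under four operations: permuting the entries, deleting an entry, enlarging an entry, and appending the entry $[m]$.

A crowd *meets* $\mathcal P$ in a game if there is a strategy $f$ that blunders at no sound position and satisfies
$$\big(V(x_1,f(x_1)),\dots,V(x_n,f(x_n))\big)\in\mathcal P$$
for all distinct sound positions $x_1,\dots,x_n$. We call $f(x)$ the *best move* at $x$. We write $L_{\mathcal P}$ for the number of lost plays under this assumption.

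The next definition extracts what made the example of Section 1.2 hard.

**Definition 3.2** A *fan* of width $N$ and height $h$ assigns a set $Y_\tau\subseteq[m]$ to every nonempty string $\tau$ over $[N]$ of length at most $h$. The *list of the leaf* $c_1\dots c_h$ contains, for each $j\le h$,

- the set $Y_{c_1\dots c_j}$, and
- the complements of the sets $Y_{c_1\dots c_{j-1}c}$ with $c<c_j$.

The fan is *admissible* if the lists of all its leaves belong to $\mathcal P$. The *degree* of $\mathcal P$ is the supremum of those $h$ for which there are admissible fans of height $h$ and of every width.

The degree is a finite analogue of Shelah's $\omega$-rank. Bhaskar [5] showed that this rank is the growth exponent of the number of leaves that a set system realizes in a single decision tree. We show that the degree governs the total number of losses over a whole session. The learner combines backtracking with Littlestone's standard optimal algorithm [13].

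**Theorem 3.3** *Let $\mathcal P$ be a standard of degree $k$. If $k$ is finite, then*
$$L_{\mathcal P}(D)+1=\Theta(D^k).$$
*The lower bound also holds in expectation for randomized learners without the program. If $k$ is infinite, then $L_{\mathcal P}(D)=\infty$ for every $D\ge1$.*

**Proof.** A *split tree* of height $h$ assigns a set $X_w\subseteq[m]$ to each binary word $w$ of length less than $h$. A path has the following list: at $w$ it takes $X_w$ if its next bit is 1, and the complement of $X_w$ otherwise. The tree is *admissible* if all these lists are in $\mathcal P$.

Let $\operatorname{code}(c_1\dots c_j)=0^{c_1-1}1\cdots0^{c_j-1}1$. An admissible split tree of height $hN$ yields an admissible fan of width $N$ and height $h$, by setting $Y_{\tau c}=X_{\operatorname{code}(\tau)0^{c-1}}$. Conversely, an admissible fan of width 2 yields an admissible split tree of the same height, by splitting at $\tau$ according to $Y_{\tau1}$.

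*Infinite degree.* Take an admissible split tree of arbitrary height $h$. At a binary word $w$ with $|w|<h$, master $i$ plays 1 if $i\in X_w$ and 0 otherwise.

The adversary keeps a word $w$, initially empty. When the learner makes a move $a$ at $w$ and $|w|<h$, the adversary picks a bit $b\ne a$, declares all $wa'$ with $a'\ne b$ to be traps, and replaces $w$ by $wb$. Each of the first $h$ plays is lost, at an old trap or at a new one. Afterwards the adversary extends $w$ to length $h$ if necessary, declaring traps in the same way.

The session has delay 1. The crowd meets $\mathcal P$, since the best moves give the list of the path $w$ together with copies of $[m]$. So $L_{\mathcal P}(D)\ge h$ for all $h$.

*Lower bound for finite degree.* We may assume $D\ge k\ge1$. Take an admissible fan of height $k$ and width $N=\lfloor D/k\rfloor$. At the word $\operatorname{code}(\tau)0^{c-1}$, where $|\tau|<k$ and $c\le N$, master $i$ plays 1 if $i\in Y_{\tau c}$ and 0 otherwise.

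For a leaf $\tau$, let $W_\tau$ contain only $\operatorname{code}(\tau)$, padded with zeros to length $D$. In a word game for $W_\tau$ the best moves give the list of $\tau$ together with copies of $[m]$. So the crowd meets $\mathcal P$. Lemma 2.2(b) applies with $p=N^{-k}$.

*Upper bound for finite degree.* Fix $N$ such that no admissible fan has width $N$ and height $k+1$. Put $H=(k+1)N$.

For a list $R\in\mathcal P$, let $\operatorname{dep}(R)$ be the greatest height of a split tree all of whose path lists, when appended to $R$, give lists in $\mathcal P$. For $R\notin\mathcal P$ put $\operatorname{dep}(R)=-1$. Then $\operatorname{dep}(R)<H$, so $\operatorname{dep}$ is computable by finite search. Adding entries to $R$ does not increase it.

If $R\in\mathcal P$, then at each position $x$,
$$\text{at most one move } a \text{ satisfies } \operatorname{dep}(R,V(x,a))=\operatorname{dep}(R).\tag{1}$$
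Indeed, suppose that two moves $a\ne b$ did. Since $V(x,b)$ lies in the complement of $V(x,a)$, their split trees could be joined under the root $V(x,a)$. This would give a tree for $R$ of height $\operatorname{dep}(R)+1$.

For a finite partial function $\sigma$ from positions to moves, let $R(\sigma)$ be the list of the sets $V(x,\sigma(x))$ with $x\in\operatorname{dom}\sigma$. Call $\sigma$ a *guess* if $R(\sigma)\in\mathcal P$.

Construction of the learner:

> Keep a queue of guesses, initially containing only the empty function. Repeat the following steps. (Should the queue become empty, play 0 forever.)
>
> 1. Remove the first guess $\sigma$ from the queue.
> 2. Until a play is lost, move as follows. At $x\in\operatorname{dom}\sigma$ play $\sigma(x)$. At any other $x$ play a move $a$ that maximizes $\operatorname{dep}(R(\sigma),V(x,a))$.
> 3. Let $(x_1,a_1),\dots,(x_n,a_n)$ be the last $D$ positions and moves of the lost play, or all of them if there are fewer. For every $j$ with $x_j\notin\operatorname{dom}\sigma$ and every $b\ne a_j$, form
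> $$\sigma\cup\{(x_1,a_1),\dots,(x_{j-1},a_{j-1}),(x_j,b)\}.$$
> If this is a guess, append it to the queue. It is a *child of $\sigma$ with index $j$*.

End of Construction.

Call a guess *true* if it assigns best moves to sound positions only. The empty guess is true. Suppose that a true guess $\sigma$ loses a play. The first blunder is among $a_1,\dots,a_n$, it is not a best move, and all positions up to it are sound. Let $j$ be least with $a_j\ne f(x_j)$. Then $x_j\notin\operatorname{dom}\sigma$, and $b=f(x_j)$ gives a true child.

So the learner never runs out of guesses. Since each loss uses up one guess, it suffices to bound the tree of guesses created up to any given moment. By (1), $\operatorname{dep}(R(\sigma))$ drops from parent to child. Hence this tree has depth less than $H$.

Define ranks in the tree as follows. Every node has rank at least 0. A node has rank at least $h+1$ if it, or one of its descendants, has children of rank at least $h$ with $N$ different indices.

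We claim that the root has rank at most $k$. Suppose not. We assign to each string $\tau$ over $[N]$ with $|\tau|\le k+1$ a node $\sigma_\tau$ of rank at least $k+1-|\tau|$, starting with the root. Given $\sigma_\tau$ with $|\tau|\le k$, choose a node $\sigma'$ at or below it with children $\sigma_{\tau1},\dots,\sigma_{\tau N}$ of rank at least $k-|\tau|$ and indices $j_1<\dots<j_N$. In the notation of the play lost by $\sigma'$, put
$$Y_{\tau c}=V\big(x_{j_c},\sigma_{\tau c}(x_{j_c})\big).$$
For $c'<c$, the guess $\sigma_{\tau c}$ assigns the move $a_{j_{c'}}$ to $x_{j_{c'}}$. The voters for that move lie in the complement of $Y_{\tau c'}$. The positions $x_{j_1},\dots,x_{j_c}$ are distinct and lie outside $\operatorname{dom}\sigma'\supseteq\operatorname{dom}\sigma_\tau$. Thus the list of each leaf $\tau$ arises from $R(\sigma_\tau)$ by deleting, permuting and enlarging entries. We have an admissible fan of width $N$ and height $k+1$, which is a contradiction.

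Along a path of the tree, the rank never rises, and so it drops at most $k$ times. A node has at most $Nq$ children of its own rank and at most $Dq$ children in all. Among the first $n$ steps there are at most $2^n$ choices for the steps at which the rank drops. So there are at most $(2Nq)^nD^k$ nodes at depth $n$. Therefore
$$L_{\mathcal P}(D)\le H(2Nq)^HD^k.\qquad\square$$

Consider the standard "in each situation some master knows the best move". It has infinite degree for every $m\ge2$, as the split trees with all $X_w=\{1\}$ show. The other two proposals of [6] are covered by the following family. In it, $\alpha$ measures the size of the competent group, $\eta$ its error rate, and $s$ the number of situations in which it may be entirely wrong.

**Definition 3.4** The standard $\mathcal P(\alpha,\eta,s)$ consists of the lists $(R_1,\dots,R_n)$, over any $[m]$, for which some $S\subseteq[m]$ with $|S|\ge\alpha m$ satisfies
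$$|R_j\cap S|\ge(1-\eta)|S|$$
for all but at most $s$ indices $j$.

For $\eta\ge1/2$ the degree is infinite, by the same split trees with $m=2$. To state the answer for $\eta<1/2$, imagine a forecaster who announces on each of $k$ days a correct probability of rain. We ask how likely an event can be if, given that event, the forecasts are low on average and yet it usually rains.

Formally, a *forecast of length $k$* is a random vector $(p_1,Y_1,\dots,p_k,Y_k,Z)$, with $p_j\in[0,1]$ and $Y_j,Z\in\{0,1\}$, such that
$$\Pr[Y_j=1\mid p_1,Y_1,\dots,p_{j-1},Y_{j-1},p_j]=p_j\qquad(j\le k).\tag{2}$$
Let $\alpha_k(\eta)$ be the maximum of $\mathbb E Z$ over the forecasts that satisfy
$$\mathbb E[Zp_j]\le\eta\,\mathbb EZ\quad\text{and}\quad\mathbb E[ZY_j]\ge(1-\eta)\,\mathbb EZ\qquad(j\le k).\tag{3}$$
Condition (2) says that $\mathbb E[(Y_j-p_j)\varphi(p_1,Y_1,\dots,p_j)]=0$ for all continuous $\varphi$. So the laws of forecasts form a weakly compact set, and the maximum exists. Clearly $1=\alpha_0(\eta)\ge\alpha_1(\eta)\ge\cdots$. Theorem 3.6 shows that this sequence tends to 0.

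**Theorem 3.5** *Let $\eta<1/2$, and let $k$ be the integer with $\alpha_{k+1}(\eta)<\alpha\le\alpha_k(\eta)$. Then*
$$L_{\mathcal P(\alpha,\eta,s)}(D)+1=\Theta(D^{k+s}).$$

**Proof.** By Theorem 3.3 it suffices to prove the following for every $k\ge0$: admissible fans of height $k+s$ exist in all widths if and only if $\alpha\le\alpha_k(\eta)$.

*From a forecast to fans.* Take a forecast satisfying (3) with $\mathbb EZ\ge\alpha$, and fix $N$. We run the forecast along all branches of the $N$-ary tree of height $k$.

At a node $\tau$ of length $j-1$, draw $p_\tau$ from the conditional law of $p_j$ given the values drawn on the way to $\tau$. Then draw independent bits $Y_{\tau1},\dots,Y_{\tau N}$ with mean $p_\tau$. Continue independently below the children, using the bit $Y_{\tau c}$ for the child $\tau c$. At each leaf $\lambda$, draw $Z_\lambda$ from its conditional law.

The values along each branch have the law of the given forecast. Suppose the leaf $\lambda$ extends $\tau c$, and let $c'<c$. Given $p_\tau$ and the values above it, $Y_{\tau c'}$ has mean $p_\tau$ and is independent of $Z_\lambda$. Therefore
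$$\mathbb EZ_\lambda\ge\alpha,\qquad \mathbb E[Z_\lambda Y_{\tau c}]\ge(1-\eta)\mathbb EZ_\lambda,\qquad \mathbb E[Z_\lambda Y_{\tau c'}]=\mathbb E[Z_\lambda p_\tau]\le\eta\,\mathbb EZ_\lambda.$$
These are finitely many rational linear inequalities for the joint law of the bits $Y_\tau$ and $Z_\lambda$. They have a solution, and hence a rational one. Realize it by the uniform distribution on some $[m]$, so that the bits become subsets of $[m]$.

This gives a fan of height $k$ in which $S=Z_\lambda$ serves the leaf $\lambda$ without exceptions. Add $s$ further levels whose sets are all empty. Each of them causes one exception per leaf, so the resulting fan is admissible.

*From fans to a forecast.* Put $h=k+s$, fix $n\ge1$, and take an admissible fan of height $h$ and width $2^{n+h}$. For each leaf $\lambda=c_1\dots c_h$ fix a group $S_\lambda$ as in Definition 3.4. Colour the leaf with a set of $k$ levels $j$ at which the entry $Y_{c_1\dots c_j}$ is not an exception.

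There are at most $2^h$ colours. Working upwards, give each inner node a colour shared by at least $2^n$ of its children. This selects an admissible subfan of width $2^n$ whose leaves all have the same colour $J$. We work in this subfan.

A leaf constrains only *earlier* siblings, whereas (2) requires an average that includes the chosen child. We reconcile the two by choosing a window of random scale, an idea from selective prediction [7, 21].

Choose a master $i\in[m]$ uniformly. Independently, walk from the root to a leaf $\lambda$. At a node $\tau$ of length $j-1$:

1. choose $l\in\{0,\dots,n-1\}$ uniformly;
2. divide the children into $2^l$ consecutive intervals of equal length, and choose one uniformly;
3. move to a uniformly chosen child in the right half of this interval.

Let $p_j$ be the fraction of children $c$ in the right half with $i\in Y_{\tau c}$. Let $p'_j$ be the same fraction for the left half. Let $Y_j$ indicate that $i$ belongs to the set of the chosen child, and let $Z$ indicate $i\in S_\lambda$.

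Given $i$, the earlier steps and the interval, $Y_j$ has mean $p_j$. So the pairs $(p_j,Y_j)$ with $j\in J$, together with $Z$, form a forecast of length $k$.

Now condition on the whole walk and use the defining property of $S_\lambda$. For $j\in J$ we obtain
$$\mathbb EZ\ge\alpha,\qquad\mathbb E[ZY_j]\ge(1-\eta)\mathbb EZ,\qquad\mathbb E[Zp'_j]\le\eta\,\mathbb EZ+2s/n.$$
For the last inequality, note that the left half consists of $2^{n-l-1}$ earlier siblings, that at most $s$ of them are exceptions, and that $\mathbb E\,2^{-(n-l-1)}\le2/n$.

It remains to compare $p_j$ with $p'_j$. Fix $i$ and $\tau$, and pick a uniformly random child. Let $M_l$ be the fraction of children $c$ with $i\in Y_{\tau c}$ in the interval of length $2^{n-l}$ that contains it. Then $M_0,\dots,M_n$ is a martingale with values in $[0,1]$, so
$$\sum_{l<n}\mathbb E(M_{l+1}-M_l)^2=\operatorname{Var}M_n\le1/4.$$
Also, $|M_{l+1}-M_l|$ is half the difference between the fractions in the two halves of the interval. Hence $\mathbb E(p_j-p'_j)^2\le1/n$, and
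$$\mathbb E[Zp_j]\le\eta\,\mathbb EZ+2s/n+n^{-1/2}.$$
Let $n\to\infty$ and take a weakly convergent subsequence of the laws. The limit is a forecast that satisfies (3) and has $\mathbb EZ\ge\alpha$. □

**Theorem 3.6** *We have $\alpha_k(0)=0$ for $k\ge1$. For $0<\eta<1/2$, put $\kappa=(1-2\eta)\ln\frac{1-\eta}{\eta}$. Then*
$$\alpha_1(\eta)=\frac{\eta}{\eta^2+(1-\eta)^2},\qquad \eta^k\le\alpha_k(\eta)\le e^{-\kappa k},$$
*and $\alpha_k(\eta)\ge e^{-\kappa k-O(\log k)}$ as $k\to\infty$. Consequently, for fixed $\eta$ and $\alpha\to0$, the integer $k$ of Theorem 3.5 is*
$$k=\frac{\ln(1/\alpha)}{\kappa}-O(\log\log(1/\alpha)).$$

**Proof.** If $\eta=0$, then (3) forces $p_1=0$ and $Y_1=1$ on the event $Z=1$. So this event has probability 0. From now on let $\eta>0$.

For the lower bounds take all $p_j=\eta$. Let $Z$ indicate either $\sum_jY_j=k$ or $\sum_jY_j=\lceil(1-\eta)k\rceil$. Both choices satisfy (3) by symmetry. The first event has probability $\eta^k$. By Stirling's formula, the second has probability $e^{-\kappa k-O(\log k)}$.

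For the upper bounds take a forecast satisfying (3) with $z=\mathbb EZ>0$. Write $\mathbb E'$ for expectation given $Z=1$. Put $u=((1-\eta)/\eta)^2$. By (2), the product $\prod_j u^{Y_j}/(1+(u-1)p_j)$ has mean 1. Restricting to $Z=1$ and applying Jensen's inequality twice gives
$$1\ge z\exp\Big(\sum_j\big(\mathbb E'Y_j\cdot\ln u-\ln(1+(u-1)\mathbb E'p_j)\big)\Big)\ge z\,e^{\kappa k}.$$
The last step uses (3) and $1+(u-1)\eta=(1-\eta)/\eta$.

Now let $k=1$, and write $p=p_1$, $c=\mathbb E[Z\mid p]$ and $v=\mathbb E'[Y_1\mid p]$. Since $c\le1$ and $cv\le p$, we have $c(1-v+v^2/p)\le1$, where $v^2/p$ is read as 0 if $p=0$. Put $\bar v=\mathbb E'v\ge1-\eta$. Taking expectations and using the Cauchy–Schwarz inequality gives
$$1/z\ge\mathbb E'[1-v+v^2/p]\ge1-\bar v+\bar v^2/\eta\ge\eta+(1-\eta)^2/\eta.$$
So $z\le z_0:=\eta/(\eta^2+(1-\eta)^2)$. Equality is attained as follows. Let $p=0$ with probability $\eta z_0$ and $p=\eta/(1-\eta)$ otherwise, and let $Z$ indicate that $p=0$ or $Y_1=1$. □

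For $\eta=1/10$ we obtain $\alpha_1=5/41$, $\ 0.01\le\alpha_2<0.03$ and $\alpha_3<0.01$. These give the values quoted in Section 1.2. Every integer $k$ occurs as a degree even when $s=0$: take $\alpha=\eta^k$ with $\eta$ sufficiently small.

## 4 Best Moves versus Safe Moves

So far the competent masters were noisy copies of one strategy. A main theme of [6] is that winning is different from copying. We now allow competent masters to disagree, as long as they seldom blunder.

**Definition 4.1** A crowd is *$(\alpha,\eta)$-safe* in a game if there is an $S\subseteq[m]$ with $|S|\ge\alpha m$ such that, at each sound position, at most $\eta|S|$ members of $S$ blunder. We write $L^{\rm safe}_{\alpha,\eta}(D)$ for the corresponding number of lost plays.

Every crowd that meets $\mathcal P(\alpha,\eta,0)$ is $(\alpha,\eta)$-safe. So the lower bounds of Section 3 carry over. The next lemma gives a further lower bound, which persists however small $\eta>0$ is. Concentration on the sphere has been used in a similar way for weak nets [16] and for vector colourings [8].

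We use the following inequality (see [2]). If two measurable subsets of the unit sphere in $\mathbb R^N$ have Euclidean distance at least $\theta$, then the product of their normalized measures is at most $e^{-N\theta^2/4}$.

Let $z$ be a standard complex Gaussian, so that $\Pr[|z|>r]=e^{-r^2}$. Let $K$ be the sector $-\pi/q\le\arg z<\pi/q$, and put $\gamma(r)=\Pr[\operatorname{dist}(z,K)>r]$.

**Lemma 4.2** *Let $r>0$, $\ 0<\theta<1/q$ and $\varepsilon=e^{-r^2/(4\theta^2)}$. If $\varepsilon\le\eta\alpha$ and $\gamma(r)-\varepsilon\ge\alpha(1-\eta)$, then*
$$L^{\rm safe}_{\alpha,\eta}(D)+1\ge\frac1{2q}\,D^{\theta^2/(4\ln(3/\theta))}.$$

**Proof.** Put $n=\lfloor\ln D/(2\ln(3/\theta))\rfloor$. The claim is trivial if $n=0$. Otherwise, the usual volume bound gives unit vectors $u_1,\dots,u_D\in\mathbb C^n$ such that every unit vector is within distance $\theta$ of one of them. Let $\zeta=e^{2\pi\mathrm i/q}$.

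A vector $g\in\mathbb C^n$ with independent standard complex Gaussian entries defines a random master. At step $j$ it plays the move $a$ for which $g\cdot u_j\in\zeta^aK$. Here the product is bilinear.

A unit vector $v$ *forbids* the move $a$ at step $j$ if $\|\zeta^{-a}u_j-v\|\le2\theta$. It forbids at most one move per step, because $|1-\zeta|\ge4/q>4\theta$. Let $W_v$ be the set of words without forbidden moves. In a word game for $W_v$, the blunders at sound words of length less than $D$ are exactly the forbidden moves.

The event $S_v=\{g:\operatorname{dist}(g\cdot v,K)>r\}$ has probability $\gamma(r)$. If $g\in S_v$ plays the forbidden move $a$ at step $j$, then $|g\cdot(\zeta^{-a}u_j-v)|>r$. This has probability at most $\varepsilon$.

If $\gamma(r)\ge\alpha$, the blunder rate within $S_v$ is therefore at most $\eta$. Otherwise enlarge $S_v$ to an event of probability $\alpha$. Its blundering part then has probability at most $\alpha-\gamma(r)+\varepsilon\le\eta\alpha$.

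There are only finitely many sets $W_v$. Fix one such group for each of them. As in Theorem 3.5, the requirements are rational linear inequalities for the joint law of the master's word and its group memberships. So one finite crowd is $(\alpha,\eta)$-safe in all these games.

Now fix $y\in A^D$. Let $U$ be the set of unit vectors within distance $\theta$ of some $\zeta^{-y_j}u_j$. The $q$ rotations $\zeta^aU$ cover the sphere, so $U$ has measure at least $1/q$. If $y\in W_v$, then $v$ has distance at least $\theta$ from $U$. Hence, for uniformly random $v$,
$$\Pr[y\in W_v]\le q\,e^{-n\theta^2/2}\le2q\,D^{-\theta^2/(4\ln(3/\theta))}.$$
Apply Lemma 2.2(b). □

For upper bounds we use multiplicative weights [14]. A *weighting* is a function $w:[m]\to[0,1]$. Put $w(B)=\frac1m\sum_{i\in B}w(i)$ and $\bar w=w([m])$.

Fix rationals $\delta,\lambda\in(0,1)$. We say that $w$ *objects* to the move $a$ at $x$ if $w(V(x,a))<\delta\bar w$. To *punish* this move is to multiply $w$ by $\lambda$ on $V(x,a)$. A *chain* starts with $w_0\equiv1$, and each $w_{j+1}$ arises from $w_j$ by punishing a blunder at a sound position to which $w_j$ does not object.

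**Lemma 4.3** *For an $(\alpha,\eta)$-safe crowd, every chain satisfies*
$$\alpha\lambda^{\eta j}\le\bar w_j\le(1-(1-\lambda)\delta)^j.$$

**Proof.** Each step removes at least a fraction $(1-\lambda)\delta$ of the weight. After $j$ steps, the members of $S$ have been punished at most $\eta j$ times on average. The lower bound follows by convexity. □

**Theorem 4.4**

(a) *If $\alpha(1-\eta)>1-1/q$, then $L^{\rm safe}_{\alpha,\eta}(D)=0$.*

(b) *If $\alpha(1-\eta)<1-1/q$ and $\eta>0$, then $L^{\rm safe}_{\alpha,\eta}(D)=\Omega(D^c)$ for some $c>0$.*

(c) *If $\eta<1/q$, then $L^{\rm safe}_{\alpha,\eta}(D)=O(D^{C\ln(1/\alpha)})$, where $C$ depends only on $\eta$ and $q$.*

(d) *If $\eta\ge1/q$, then $L^{\rm safe}_{\alpha,\eta}(D)=\infty$.*

**Proof.** (a) At a sound position at most $m-(1-\eta)|S|<m/q$ masters blunder. So a move with the most votes is not a blunder.

(b) Since $\gamma(r)\to1-1/q$ as $r\to0$, we can fix $r$ with $\gamma(r)>\alpha(1-\eta)$. Lemma 4.2 then applies for sufficiently small $\theta$.

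(c) Take $\delta=1/q$. Choose $\lambda<1$ so close to 1 that $\lambda^\eta>1-(1-\lambda)/q$. By Lemma 4.3, no chain has more than $J=\lfloor C\ln(1/\alpha)\rfloor$ steps.

The learner searches a tree of weightings breadth first, starting with $w\equiv1$. It always plays a move of greatest weight, so $w$ never objects. After a loss, it gives $w$ one child for each of the last $D$ moves, obtained by punishing that move, and goes on to the next weighting. If the last term of a chain loses, one of its children extends the chain. So the search never passes depth $J$, and at most $\sum_{j\le J}D^j$ plays are lost.

(d) Take the $q$ constant masters. In each of the first $\ell$ plays, the adversary waits until the learner moves at a word where it has never moved before, and declares the resulting word a trap. Each of these plays is lost with delay 1, at an old trap or at the new one. Every position has at most one blunder, so the crowd is $(1,1/q)$-safe. The number $\ell$ was arbitrary. □

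For fixed $0<\eta<1/q$ and $\alpha\to0$, part (c) and Theorem 3.6 show that the exponent has order $\ln(1/\alpha)$, as it does for best moves. For accurate masters the two models differ. If $\alpha>\alpha_1(\eta)$, masters who know the best move cost only boundedly many plays, while (b) may still give polynomial growth. The next theorem locates that growth.

**Theorem 4.5** *Let $\alpha\le1/16$ and $0<\eta\le\alpha^{4q}/(4q^2)$, and put $\rho=\ln(1/\alpha)/\ln(1/\eta)$. Then, for all $D\ge1$,*
$$\tfrac14D^{\rho/(64\ln(288/\rho))}-1\;\le\;L^{\rm safe}_{\alpha,\eta}(D)\;\le\;\frac{8\ln(1/\alpha)}{\eta\alpha^2}\,(4D)^{8q\rho}\ln(2D).$$
*In particular, if $\rho<1/(8q)$, the growth is not that of any integer power of $D$.*

**Proof.** For the lower bound it suffices to use two moves, since words containing other moves can be left out of every $W_v$. For two moves we have $\gamma(r)\ge\frac14e^{-2r^2}$, as one sees by considering those $z$ with $|z|>\sqrt2\,r$ and argument between $3\pi/4$ and $5\pi/4$. Take $r^2=\frac14\ln(1/\alpha)$ and $\theta^2=\rho/32$. Then $\gamma(r)\ge\sqrt\alpha/4\ge\alpha$ and $\varepsilon=\eta^2\le\eta\alpha$. Lemma 4.2 gives the claim.

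For the upper bound take $\lambda=1/2$, $\delta=4\eta$ and $\beta=\alpha^2$. Lemma 4.3 gives $\alpha2^{-\eta j}\le\bar w_j\le e^{-2\eta j}$. Hence every term of a chain satisfies
$$j\le J:=\ln(1/\alpha)/\eta\qquad\text{and}\qquad\bar w_j\ge\beta.\tag{4}$$

Let $t$ be least with $(\beta^q/(q\delta))^t\ge2(2D)^q$. By assumption, $\beta^q/(q\delta)\ge\delta^{-1/2}\ge\eta^{-1/4}$. So $t\le1+4q\ln(4D)/\ln(1/\eta)$, and
$$\beta^{-t}\le\alpha^{-2}(4D)^{8q\rho}.\tag{5}$$

The learner will test many weightings in a single play. It selects them by dependent random choice [10], in a way that works against every behaviour of the disturbance.

*Claim.* Let $\nu$ be a probability distribution on finitely many weightings, each of mean at least $\beta$. Then there is a measure $\nu'\le\nu$, of total mass $T\ge\beta^t/2$, such that at every position the objectors to some move have $\nu'$-mass at most $T/(2D)$.

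To prove the claim, draw masters $i_1,\dots,i_t$ independently and uniformly. Put
$$\nu'(w)=\nu(w)\,w(i_1)\cdots w(i_t).$$
Then $\mathbb ET\ge\beta^t$, and so $\mathbb ET^q\ge\beta^{qt}$.

Call a tuple $(w^a)_{a\in A}$ of weightings *discordant* if the pointwise product $\prod_aw^a$ has mean at most $q\delta$. Let $X$ be the sum of $\prod_a\nu'(w^a)$ over all discordant tuples. Then $\mathbb EX\le(q\delta)^t$. By the choice of $t$, some outcome satisfies
$$T^q-(2D)^qX\ge\beta^{qt}/2.\tag{6}$$
For this outcome, $T\ge\beta^t/2$ and $X\le(T/(2D))^q$.

Consider any position $x$. If each $w^a$ objects to $a$ at $x$, then $\prod_aw^a$ has mean at most $\sum_aw^a(V(x,a))\le q\delta$. So such a tuple is discordant. The product over $a$ of the $\nu'$-masses of the objectors to $a$ is therefore at most $X$. One of these masses is at most $T/(2D)$, which proves the claim. For rational data, an outcome satisfying (6) can be found by finite search.

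The bookkeeping follows the weighted-copies technique of Auer and Long [3].

Construction of the learner:

> Keep a finite collection of weightings with credits. Initially it contains only $w\equiv1$, with credit 1. (Should the collection become empty, play 0 forever.)
>
> 1. Apply the claim to the normalized credits to obtain $\nu'$.
> 2. Until a play is lost, always choose a move whose objectors have least $\nu'$-mass.
> 3. Remove every $w$ that objected to none of the last $D$ moves. For each of these moves, insert the weighting obtained from $w$ by punishing it, with $1/(2D)$ times the credit of $w$.
> 4. Discard all weightings of mean less than $\beta$, and return to step 1.

End of Construction.

The weightings that object to one of the last $D$ moves have $\nu'$-mass at most $T/2$. Since $\nu'\le\nu$, those removed in step 3 hold at least a fraction $T/2\ge\beta^t/4$ of the credit. At most half of their credit is passed on. So after $\ell$ losses the total credit is at most $e^{-\ell\beta^t/8}$.

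On the other hand, the collection always contains a term $w_j$ of a chain, with credit $(2D)^{-j}$. Indeed, if this term is removed, then punishing the first blunder extends the chain. By (4), the new term is not discarded. Therefore $(2D)^{-J}\le e^{-\ell\beta^t/8}$, that is, $\ell\le8\beta^{-t}J\ln(2D)$. Now apply (5). □

Lastly we drop the bound on the delay. We assume that $k$ of the $m$ masters are *flawless*, meaning that they blunder at no sound position.

A family of sets is *$q$-wise intersecting* if any $q$ or fewer of its members have a common element. We need the following result. For $1\le k\le(1-1/q)m$, the $k$-subsets of $[m]$ cannot be partitioned into fewer than
$$m-\Big\lfloor\frac{qk-1}{q-1}\Big\rfloor+1$$
$q$-wise intersecting families. For $q=2$ this is Lovász's solution of Kneser's conjecture [15]. The general statement is Theorem 1.1 of Alon [1], and it follows from work of Azarpendar and Jafari [4]. Our reduction resembles one that Moran and Yehudayoff [18] used for weak nets.

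**Theorem 4.6** *Let $1\le k\le(1-1/q)m$, and assume that $k$ of the $m$ masters are flawless. With no bound on the delay, the optimal number of lost plays is exactly*
$$m-\Big\lfloor\frac{qk-1}{q-1}\Big\rfloor.$$
*For two moves this is $m-2k+1$.*

**Proof.** Put $n=\lfloor(qk-1)/(q-1)\rfloor$. The learner follows one master until it loses a play, discards that master, and takes the next. After $m-n$ losses, $n$ masters remain. At most $n-k<n/q$ of them are not flawless. From then on, a move with the most votes among them is never a blunder.

For the lower bound, use words with one letter for each map $\phi:[m]\to A$. At the step $\phi$, master $i$ plays $\phi(i)$. For a $k$-set $S$, let $W_S$ consist of the words $y$ with $y_\phi\in\phi(S)$ for all $\phi$. The members of $S$ are flawless in a word game for $W_S$.

For each word $y$, the family $\{S:y\in W_S\}$ is $q$-wise intersecting. To see this, suppose that its members $S_0,\dots,S_{q-1}$ have no common element. Choose $\phi$ with $i\notin S_{\phi(i)}$ for every $i$. Then $a\notin\phi(S_a)$ for every $a$, and $a=y_\phi$ gives a contradiction.

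By the quoted result, the families of $m-n$ words cannot cover all $k$-sets. So these words lie outside some common $W_S$, and Lemma 2.2(a) applies. □

## 5 Future Work

Theorem 3.5 determines the order of growth for masters who know the best move. However, its constant comes from a compactness argument, and its learner searches exhaustively. It would be useful to attain the same degree with an efficient learner. We also know no closed form for the thresholds $\alpha_k(\eta)$ with $k\ge2$.

For safe moves the picture is less complete. For fixed $q$, the two exponents in Theorem 4.5 differ by a factor of order $\ln(1/\rho)$. We do not know whether the exponent stays $O(\rho)$ when $\eta$ is small but comparable to $\alpha$. We have also not determined the growth on the boundary $\alpha(1-\eta)=1-1/q$.

Our polynomial lower bounds hold for deterministic learners with a program for the game, and for randomized learners without one. They do not cover learners that have both. Such a learner can simulate strategies that it does not play and choose at random among the survivors, so it may lose far fewer plays.
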